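\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\vt}{\boldsymbol}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline{\mathbb F}}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\qb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{#1}:\ }
\newcommand{\qedb}{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\rank}{rank}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Network size computation over a field of constant size:\\
Universality for matrices with a random band\\ of logarithmic width}
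\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anonymous agents can count themselves by running a random linear system over a finite field $\F_q$ and identifying its order. Garin and Yuan, who proposed this method, bounded by $n^2/q$ the probability that the order differs from the number $n$ of agents, and asked about the role of the topology. We prove that the field need not grow with $n$ if the graph contains a spanning ring lattice of width $C\log_q(nq)$, or is a random directed graph with independent links of probability at least $C'\log(nq)/n$, where $C,C'$ are absolute constants. For every fixed $q$, including $q=2$, the order seen by a given agent then equals $n$ with probability tending to $(1-q^{-1})\prod_{i\ge1}(1-q^{-i})$, whatever the remaining links are. This follows from a universality theorem for cyclicity, observability and controllability of matrices over $\F_q$ which have independent, possibly sparse and non-uniform, entries in a band and are arbitrary elsewhere. For fixed $q$, our condition on width and sparsity is optimal up to a constant factor. These properties involve eigenvalues of all algebraic degrees up to $n$, which we handle through an arithmetic delocalization theorem for eigenvectors. We also give a stopping rule suited to small fields.
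\end{abstract}

\section{Introduction}

In an anonymous network, agents have no identifiers and no leader, and each of them communicates only with its neighbors \cite{HOT}. One of the basic questions such a network can ask about itself is how many agents it contains. Statistical methods based on consensus give an estimate of this number \cite{VPS}. Garin and Yuan \cite{GY} proposed an algebraic method which gives the exact value. The agents put random weights from $\F_q$ on their incoming links and run the resulting linear time-invariant (LTI) system, broadcasting one field element per round. Each agent then finds the order of the system from the Hankel matrices of its own trajectory.

The cost of the method is governed by $q$. Building on structural controllability over finite fields \cite{SH}, Garin and Yuan proved that the order is $n$ with probability at least $1-n^2/q$. Their simulations on a ring lattice succeeded more than half of the time already for $q\approx2n$, and other graphs behaved similarly. They left open the analysis of the effect of the topology, naming small-world, scale-free and Erd\H os--R\'enyi networks.

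In this paper we show that, on models of all three kinds with degrees at least a large multiple of $\log n$, the topology has asymptotically no effect and a field of constant size is enough. The success probability has the same limit as on the complete graph: about $0.14$ over $\F_2$, $0.61$ over $\F_5$ and $0.99$ over $\F_{251}$. The underlying theorem says that \emph{any} matrix over $\F_q$, once a random band of logarithmic width is added to it, is cyclic or observable with the same limiting probability as a uniformly random matrix.

The closest earlier work is in random matrix theory. For uniform matrices, the limiting probability of being cyclic was found by Wall \cite{Wall} and Fulman \cite{Fulman}. For independent non-uniform entries, universality is known for low-degree factors of the characteristic polynomial \cite{LMN,Eberhard}. Shen \cite{Shen1,Shen2} proved it for the part of the rational canonical form attached to any \emph{fixed finite set} of irreducible polynomials, down to the sharp sparsity threshold. Van Werde \cite{VW} studied cokernels of controllability matrices by moment methods. Matrices with prescribed zeros have been treated at a \emph{single} prime \cite{KLY}, and M\'esz\'aros \cite{Meszaros} found a transition at logarithmic width for $p$-adic band matrices. Over the reals, controllability of dense random systems holds with high probability \cite{OT,LO}, for analytic reasons which have no counterpart in $\F_q$.

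Counting requires control of \emph{all} irreducible polynomials at once. For integer matrices with independent identically distributed entries, the analogous passage from finitely many primes to all primes is due to Nguyen and Wood \cite{NW}. In our setting an eigenvector may live in a field with $q^n$ elements, while a row carries only $O(\log n)$ random bits, so that a direct union bound over eigenvectors fails. The main technical contribution is a way around this obstacle. To our knowledge, the limit for cyclicity is new even for dense matrices with independent biased bits as entries.

The setup is described in the next subsection. Sect.~\ref{sec:main} presents the universality theorem and the idea behind it. Sect.~\ref{sec:algo} turns it into a guarantee for the algorithm, and Sect.~\ref{sec:disc} compares it with the simulations in \cite{GY}. The proofs are in the appendix.

\subsection{Problem setup}

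There are $n$ agents, which communicate synchronously along a fixed directed graph $\G$ with a self-loop at each vertex. They run
\[
\vt x(k+1)=A\vt x(k),\qquad y(k)=\vt c^T\vt x(k),
\]
where $\vt x(0)$ is uniform in $\F_q^n$ and independent of $A$. Agent $r$ sees the output given by $\vt c=\vt e_r$; we allow any fixed non-zero $\vt c\in\F_q^n$. In the \emph{random design} of \cite{GY}, the entries $A_{uv}$ corresponding to edges $(v,u)$ are independent and uniform in $\F_q$, and the others are zero.

Let $H_j=(y(a+b))_{0\le a,b<j}$. The \emph{order} $\tilde n=\rank H_n$ is the least degree of a linear recurrence satisfied by the output. One has $\tilde n\le n$, with equality if and only if $(A,\vt x(0))$ is controllable and $(\vt c^T,A)$ is observable. Either property forces $A$ to be \emph{cyclic}, i.e., to have only one-dimensional eigenspaces.

We work with a more general random matrix. A random element $a\in\F_q$ is \emph{$\theta$-spread} if it takes each value with probability at most $\theta$, and $|\E\psi(a)|\le\theta$ for every non-trivial additive character $\psi$. Necessarily $\theta\ge1/q$. A uniform element is $(1/q)$-spread. An element which is uniform with probability at least $p$, and zero otherwise, is $(1-p+p/q)$-spread. When $q$ is prime, every non-constant random element is $\theta$-spread for some $\theta<1$.

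\begin{assumption}\label{ass}
The indices $1,\dots,n$ are placed on a circle, and $w<n/2$. The entries $A_{uv}$ with $u,v$ at circular distance at most $w$ are independent and $\theta$-spread, where
\begin{equation}\label{eq:cond}
\theta^{w}\le (nq)^{-C}.
\end{equation}
All other entries are arbitrary constants.
\end{assumption}
Here $C$ is an absolute constant. The value $C=10^7$ works, and we have not tried to optimize it. By conditioning, the entries outside the band may also be random, provided that they are independent of the band. The circular order is only used in the analysis, and the agents do not know it.

\subsubsection*{Notation}
Vectors indexed by agents are in boldface, and $\vt e_r$ is the $r$th unit vector. The algebraic closure of $\F_q$ is $\Fb$; we often regard it as a vector space over $\F_q$. The weight of a vector is its number of non-zero entries. We write $\binom{m}{\le s}=\sum_{i\le s}\binom mi$. Constants in $O(\cdot)$ are absolute.

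\section{The order of a random LTI system over a finite field}\label{sec:main}

\subsection{The universality theorem}

\begin{theorem}\label{thm:main}
Let $A$ satisfy Assumption~\ref{ass}, and let $\vt c\ne\vt0$. Then, for all $q$,
\begin{equation}\label{eq:allq}
\prob(\tilde n=n)\ge1-O(1/q+1/n).
\end{equation}
Moreover, if $q$ is fixed and $n\to\infty$, then, uniformly in all the other data,
\begin{align*}
\prob(A\text{ is cyclic})&\to(1-q^{-5})\prod_{i\ge3}(1-q^{-i}),\\
\prob\big((\vt c^T,A)\text{ is observable}\big)&\to\prod_{i\ge1}(1-q^{-i}),\\
\prob(\tilde n=n)&\to(1-q^{-1})\prod_{i\ge1}(1-q^{-i}).
\end{align*}
\hfill$\square$
\end{theorem}
Assumption~\ref{ass} is invariant under transposition, so the second limit also holds for controllability from any fixed non-zero vector. Table~\ref{tab} gives some values.

\begin{table}[ht]
\caption{The limits in Theorem~\ref{thm:main}, rounded to three decimals.}\label{tab}
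\begin{center}
\begin{tabular}{l|cccc}
\hline
$q$ & 2 & 3 & 5 & 251\\ \hline
cyclic & 0.746 & 0.941 & 0.990 & 1.000\\
observable & 0.289 & 0.560 & 0.760 & 0.996\\
$\tilde n=n$ & 0.144 & 0.373 & 0.608 & 0.992\\ \hline
\end{tabular}
\end{center}
\end{table}

For fixed $q$, condition \eqref{eq:cond} is optimal up to the value of $C$. Indeed, suppose that each entry in the band vanishes with probability $\theta$, and that the other entries are zero. If $n\theta^{2w+1}\to\infty$, then with probability tending to one $A$ has two zero rows, and all three probabilities tend to zero.

\subsection{Effect of the graph topology}

The \emph{ring lattice of width $w$} links each vertex of a circle, in both directions, with all vertices within distance $w$.

\begin{corollary}\label{cor:graphs}
The conclusions of Theorem~\ref{thm:main} hold for the random design in the following two cases.
\begin{itemize}
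\item[(a)] $\G$ contains a spanning ring lattice of width $w$, with $C\log_q(nq)\le w<n/2$.
\item[(b)] The directed links of $\G$ are present independently, each with its own probability, which is at least $C'\log(nq)/n$ for a suitable absolute constant $C'$. Here the probability is over both the graph and the weights.\hfill$\square$
\end{itemize}
\end{corollary}
For (a), take $\theta=1/q$. For (b), take $w=\lfloor(n-1)/2\rfloor$ and $\theta=1-p/2$, where $p$ is the least link probability.

Case (a) includes the small-world networks obtained by adding any shortcuts to such a lattice. For fixed $q$ it also includes, with high probability, random geometric graphs in the unit square with radius a large multiple of $\sqrt{\log n/n}$. To see this, cut the square into an even grid of cells with at least $w$ points each, and list the points along a Hamiltonian cycle of the grid. Case (b) includes directed Erd\H os--R\'enyi graphs at a constant multiple of the connectivity threshold. It also includes directed block models and scale-free expected-degree models whose link probabilities satisfy the stated bound.

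Some assumption on $\G$ is needed. In a star with more than $2q$ leaves, three leaves have the same diagonal entry, and then $A$ is never cyclic.

\subsection{The main idea}\label{sec:idea}

Observability fails when some eigenvector $\vt v\in\Fb^n$ has $\vt c^T\vt v=0$. This is one equation too many, so that one row of $A$ must be satisfied by accident. The probability of such an accident is about $q^{-k}$, where $k$ is the dimension over $\F_q$ of the span of the entries of $\vt v$ seen by that row. Hence we need to show that an eigenvalue of large degree forces a large span \emph{in every neighborhood}.

Set
\begin{equation}\label{eq:param}
m=\lfloor w/4\rfloor,\qquad b=\lfloor m/10^4\rfloor,\qquad \kappa=\lceil4\log_qn\rceil .
\end{equation}
A \emph{window} is a set of $m$ consecutive indices on the circle. A finite family of elements of an $\F_q$-vector space is called
\begin{itemize}
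\item \emph{rich}, if every subspace of dimension at most $\kappa$ misses more than $b$ of its members;
\item \emph{even}, if its span $U$ has dimension at most $\kappa$, and every proper subspace of $U$ misses more than $b$ of its members.
\end{itemize}

\begin{theorem}[Arithmetic delocalization]\label{thm:deloc}
Under Assumption~\ref{ass}, with probability $1-O(n^{-4})$, every eigenvector $\vt v\in\Fb^n$ of $A$ is either rich on every window, or even on every window with the same span $U$. In the second case its eigenvalue $\alpha$ satisfies $\alpha U\subseteq U$, and so has degree at most $\kappa$ over $\F_q$.\hfill$\square$
\end{theorem}

The proof never enumerates eigenvectors. It enumerates the $\F_q$-linear relations among their entries on one window, and lets the eigenvector equations determine the rest. If the local span has dimension $k$, a new relation can be chosen in $q^k$ ways, but it makes one row redundant, which has probability about $q^{-k}$. These two effects cancel, whatever the degree of the eigenvalue is. Any irregularity inside the window then leaves a gain in each of the many redundant rows.

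\section{Algorithm implementation}\label{sec:algo}

In \cite{GY}, an agent stops at the first singular Hankel matrix. This is justified there by Proposition~1, which states that all later Hankel matrices are singular too. That statement does not hold for every choice of the weights: the output $0,1,0,1,\dots$ has $H_1=0$ and $H_2$ invertible. Over a small field such events are frequent, and so a recurrence should be confirmed on a few more samples before it is accepted. Algorithm~\ref{algo} does this with integer margins $\tau_i\ge1$. It is the early termination rule familiar from Wiedemann's algorithm \cite{Wiedemann,Eberly}. The choice $\tau_i=1$ gives exactly the rule of \cite{GY}.

\begin{algorithm}[ht]
\caption{Node counting with confirmation margins}\label{algo}
\begin{algorithmic}[0]
\State The agents draw $A$ and $\vt x(0)$, and keep running $\vt x(k+1)=A\vt x(k)$
\For{$i=0,1,\dots$} agent $r$:
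\State waits for the samples $y(0),\dots,y(2i+\tau_i-1)$, where $y(k)=x_r(k)$
\If{some monic $p(z)=\sum_jp_jz^j$ of degree $i$ has $\sum_jp_jy(k+j)=0$ for $0\le k<i+\tau_i$}
\State \textbf{return} $\hat n=i$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The test can be carried out by the Berlekamp--Massey algorithm \cite{Massey}, with memory linear in the number of samples. As in \cite{GY}, an agent keeps transmitting after it has returned its answer. The following bound is of the kind obtained in \cite{Eberly}; we include a short proof.

\begin{proposition}\label{prop:stop}
For every fixed $A$, one has $\hat n\le\tilde n$. For each $i$, the probability that $\hat n=i<\tilde n$ is at most $q^{-\tau_i}$.\hfill$\square$
\end{proposition}

\begin{corollary}\label{cor:algo}
Let $A$ satisfy Assumption~\ref{ass}, and fix an agent.
\begin{itemize}
\item[(a)] For $0<\varepsilon<1$ and $\tau_i=\lceil\log_q(2(i+1)^2/\varepsilon)\rceil$, the agent returns a value $\hat n\le n$ within $2n+\tau_n$ rounds, and $\prob(\hat n=n)\ge\prob(\tilde n=n)-\varepsilon$.
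\item[(b)] For $\tau_i=1$, with $h=\lceil n/2\rceil$,
\[
(1-1/q)^h-\frac n{2q}-O(1/q+1/n)\le\prob(\hat n=n)\le(1-1/q)^h .
\]
The upper bound holds on every graph.\hfill$\square$
\end{itemize}
\end{corollary}

In particular, consider a graph as in Corollary~\ref{cor:graphs}(a), with $q=2$ and $n$ large. One run uses $2n+O(\log n)$ one-bit broadcasts per agent and $O(n)$ bits of memory, and gives the exact size to a given agent with probability at least $0.1$. Since $\hat n\le n$, the maximum over $M$ independent runs is wrong with probability at most $0.9^M$.

\section{Comparisons and discussions}\label{sec:disc}

Corollary~\ref{cor:algo} separates two effects. Under Assumption~\ref{ass}, the system itself reveals $n$ over a field of constant size. The need for a field of size proportional to $n$ comes only from stopping at the first singular matrix. With that rule and $q\sim2n$, the success probability is asymptotically between $e^{-1/4}-1/4>0.52$ and $e^{-1/4}<0.78$. This proves the observation of \cite{GY} that $q\approx2n$ succeeds more than half of the time, for ring lattices of large enough \emph{constant} width and any additional links. The rates reported there lie between $0.58$ and $0.65$.

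Our constant $C$ is large, so the results are asymptotic, and they do not cover the width $w=2$ used in those simulations. Unlike \cite{Shen2,Meszaros} in their settings, we do not locate the threshold constant. We also do not treat undirected Erd\H os--R\'enyi graphs, where opposite links are dependent, or general deterministic expanders. Finally, the simulations suggest the limit $e^{-\lambda}$ in Corollary~\ref{cor:algo}(b) when $n/q\to\lambda$; we have not proved this.

\appendix
\section*{Appendix: Proofs}

We use the parameters \eqref{eq:param}, together with
\[
t=\lfloor b/(\kappa+1)\rfloor,\qquad\beta=\ln(1/\theta).
\]
Let $\ell=\log_q(nq)$. Since $\theta\ge1/q$, condition \eqref{eq:cond} gives $w\ge C\ell$. Also $\kappa+1\le4\ell$ and $b\ge w/10^5$, so that $t\ge w/(8\cdot10^5\ell)$. It follows that
\begin{equation}\label{eq:facts}
t\ge1,\quad 1\le\kappa\le b,\quad\theta^t\le q^{-4},\quad\theta^b\le(nq)^{-10},\quad q^\kappa\theta^b\le n^{-6},\quad\beta m\ge64\ln(en).
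\end{equation}
Define $\gamma(0)=1$ and, for $s\ge1$,
\[
\gamma(s)=\min\big\{\theta,\ \exp(-\min(\beta s,1)/8)\big\}.
\]
Let $\Lambda$ be the number of vectors of weight at most $b$ in $\F_q^{2m}$. Then
\begin{equation}\label{eq:entropy}
\Lambda\le q^{m/8},\qquad\binom{2m}{\le s}^2\le\gamma(s)^{-m/4}\quad(0\le s\le2b).
\end{equation}
Both follow from $\binom{2m}{\le s}\le(2em/s)^s$. For the second one we need $2s\ln(2em/s)\le\frac m{32}\min(\beta s,1)$. This holds by the last inequality in \eqref{eq:facts} when $\beta s\le1$, and by $s\le2m/10^4$ otherwise.

\subsection*{Preliminary lemmas}

Consider a finite family $(v_i)$ in an $\F_q$-vector space, with span $U$. The weight $|\xi|$ of a linear functional $\xi\in U^*$ is the weight of the vector $(\xi(v_i))$. We call $\xi$ \emph{light} if $|\xi|\le b$. Thus, a family is even when $\dim U\le\kappa$ and only the zero functional is light. The family has \emph{type $(k,j)$} if $\dim U=k\le\kappa$, it contains $t$ disjoint bases of $U$, and its light functionals span a space of dimension $j$. These notions adapt the codes and depths of Wood \cite{Wood}.

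\begin{lemma}\label{lem:anti}
Let the $a_i$ be independent and $\theta$-spread, let $\sigma\in U$, and put $P=\prob(\sum_ia_iv_i=\sigma)$.
\begin{itemize}
\item[(a)] If at least $s$ of the $v_i$ are non-zero, then $P\le\gamma(s)$.
\item[(b)] If the family is rich, then $P\le n^{-3}$.
\item[(c)] If the family has type $(k,j)$, then $P\le(1+n^{-6})q^{-k+j/4}$.
\item[(d)] If the family is even, then $\big|P\,|U|-1\big|\le n^{-6}$.
\end{itemize}
\end{lemma}

\pf{Proof}
Fourier inversion gives
\begin{equation}\label{eq:fourier}
\big|P\,|U|-1\big|\le\sum_{\xi\ne0}\theta^{|\xi|},\qquad\text{and so}\qquad P\le\E_\xi\,\theta^{|\xi|},
\end{equation}
with $\xi$ uniform in $U^*$. Together with \eqref{eq:facts}, this proves (d).

For (a), let $s\ge1$. Conditioning on all coefficients but one gives $P\le\theta$. By averaging, some functional is non-zero on at least $s/2$ members. Applying \eqref{eq:fourier} to their images in $\F_q$ gives $P\le(1+\theta^{s/2})/2$, and $(1+e^{-x})/2\le e^{-\min(x,1)/4}$ for $x\ge0$.

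Now suppose that a family contains $t$ disjoint linearly independent subfamilies of size $d$. On each of them a uniform functional takes independent uniform values. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E_\xi\,\theta^{|\xi|}\le(q^{-1}+\theta^t)^d\le q^{-3d/4}.
\end{equation}
From a rich family we can extract such subfamilies greedily with $d=\kappa+1$, because $t(\kappa+1)\le b$. This proves (b).

For (c), let $\Xi\subseteq U^*$ be the span of the light functionals. The images of the $v_i$ in the quotient $\Xi^*$ of $U$ contain $t$ disjoint bases. Hence \eqref{eq:holder} gives $\sum_{\xi\in\Xi}\theta^{|\xi|}\le q^{j/4}$. The other functionals contribute at most $q^\kappa\theta^b\le n^{-6}$.
\qedb

\begin{lemma}\label{lem:profile}
Suppose that a subspace $U_0$ of dimension at most $\kappa$ misses $s_0$ members of a family. Then there is $U\subseteq U_0$ which misses at most $s_0+t\dim U_0$ members, and such that the members lying in $U$ span $U$ and have type $(\dim U,j)$ for some $j$.
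\end{lemma}

\pf{Proof}
Choose $U\subseteq U_0$ minimizing $t\dim U$ plus the number of missed members. The first claim follows by comparison with $U_0$. By minimality, a subspace of codimension $d$ in $U$ misses at least $td$ of the members lying in $U$; in particular these members span $U$. Edmonds' theorem \cite{Edmonds} states that a matroid on $E$ has $t$ disjoint bases if and only if $|E\setminus Y|\ge t(\rank E-\rank Y)$ for all $Y\subseteq E$. This is the condition just obtained.
\qedb

\begin{lemma}\label{lem:outside}
Fix a window $W$. With probability at least $1-2n^{-8}$, the following hold for all $\alpha\in\Fb$: the rows of $\alpha I-A$ outside $W$ are linearly independent, and its principal submatrix outside $W$ has corank at most $b$.
\end{lemma}

\pf{Proof}
We use Odlyzko's observation \cite{Odlyzko}: independent $\theta$-spread variables satisfy $b$ given independent affine equations over $\Fb$ with probability at most $\theta^b$, since some $b$ of the variables are determined by the others.

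Rotate the indices so that $W=\{n-m+1,\dots,n\}$. Let $A_u$ be the leading $u\times u$ block of $A$. For $u\le n-m$ consider the following statements, each required for all $\alpha$:
\begin{itemize}
\item[$(\mathrm I_u)$] the left kernel $L_u(\alpha)$ of $\alpha I-A_u$ has dimension at most $b$;
\item[$(\mathrm{II}_u)$] the first $u$ rows of $\alpha I-A$, restricted to the first $u+2b$ columns, are independent.
\end{itemize}
They are vacuous for $u\le0$. We bound the probability that a given statement is the first to fail in the order $\mathrm I_1,\mathrm{II}_1,\mathrm I_2,\dots$

Suppose that it is $(\mathrm I_u)$, at $\alpha$. Then $\dim L_{u-1}(\alpha)=b$, and bordering $\alpha I-A_{u-1}$ does not increase its rank. So $\alpha$ is an eigenvalue of $A_{u-1}$, and $L_{u-1}(\alpha)$ annihilates $(A_{iu})_{i<u}$. By $(\mathrm{II}_{u-1-2b})$, which depends only on $A_{u-1}$, the restriction of $L_{u-1}(\alpha)$ to the coordinates $i\ge u-2b$ is injective. Given all other entries, the entries $A_{iu}$ with $\max(1,u-2b)\le i<u$ thus satisfy $b$ independent equations. Summing over $\alpha$, the probability is at most $n\theta^b$.

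Suppose that it is $(\mathrm{II}_u)$, at $\alpha$. The dependence $\vt\lambda$ belongs to $L_u(\alpha)$, and $\lambda_u\ne0$ by $(\mathrm{II}_{u-1})$. Hence $(A_{uj})_{u<j\le u+2b}$ lies in the image of $L_u(\alpha)$ under $\vt\lambda\mapsto(\sum_{i<u}\lambda_iA_{ij})_j$. This image is determined by the other entries of $A$, and has dimension at most $b$ by $(\mathrm I_u)$. Summing over the eigenvalues of $A_u$, the probability is again at most $n\theta^b$.

The total is at most $2n^2\theta^b$, and $u=n-m$ gives the claim.
\qedb

\subsection*{Delocalization of eigenvectors}

Counting a subspace through the vectors which span it goes back to Kahn, Koml\'os and Szemer\'edi \cite{KKS}. Below we do so with a mixture of rows and $\F_q$-linear relations, and with an eigenvalue which is not known in advance.

\pf{Proof of Theorem~\ref{thm:deloc}}
Fix a window $W$. Condition on all entries outside $W\times W$, and assume the conclusion of Lemma~\ref{lem:outside}, which depends only on them. The remaining randomness consists of the independent vectors $a_u=(A_{ui})_{i\in W}$, for $u\in W$. In Steps 1--4 we bound the probability that some eigenvector is neither rich nor even on $W$.

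\smallskip\noindent\emph{Step 1: witnesses.}
Let $\vt v$ be such an eigenvector. Lemma~\ref{lem:profile} gives a subspace $U\subset\Fb$ such that $X=\{i\in W:v_i\notin U\}$ has size $s\le2b$, and $(v_i)_{i\in W\setminus X}$ spans $U$ and has some type $(k,j)$. Since $\vt v$ is not even on $W$, we have $s+j\ge1$.

Given $k,j,X$, call a matrix $\Gamma$ with rows $g_i\in\F_q^k$, $i\in W\setminus X$, a \emph{witness} if:
\begin{itemize}
\item its rows have type $(k,j)$, and its first $j$ columns have weight at most $b$;
\item there are an eigenpair $(\alpha,\vt v)$ of $A$ and $\eta\in\Fb^k$, with entries independent over $\F_q$, such that $v_i=g_i\cdot\eta$ for $i\in W\setminus X$, while no $v_i$ with $i\in X$ is an $\F_q$-combination of the entries of $\eta$.
\end{itemize}
Our eigenvector gives a witness for each basis of $U^*$ which starts with $j$ chosen independent light functionals. So it gives at least
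\begin{equation}\label{eq:many}
\prod_{i=j}^{k-1}(q^k-q^i)\ge\tfrac14q^{k(k-j)}
\end{equation}
witnesses with the same first $j$ columns. From now on fix $k,j,X$ and these $j$ columns. We will bound the expected number of witnesses.

\smallskip\noindent\emph{Step 2: an elimination procedure.}
Take a witness, with its $(\alpha,\vt v,\eta)$. A \emph{form} is a linear form in unknowns $x_1,\dots,x_n,y_1,\dots,y_k$ with coefficients in $\F_q[z]$. The \emph{relations} $x_i-g_i\cdot y$ and the \emph{rows} $zx_u-\sum_iA_{ui}x_i$ all vanish at $(z,x,y)=(\alpha,\vt v,\eta)$. For $u\in W$ and $a\in\F_q^W$, let $R_u(a)$ be row $u$ with $a_u$ replaced by $a$.

We maintain a list $\B$ of forms, which initially consists of the rows outside $W$. These are independent at $z=\alpha$. As long as $\B$ is independent at $z=\alpha$, a form is called \emph{implied} if it lies in the span of $\B$ over $\F_q(z)$. As soon as an addition makes $\B$ dependent at $z=\alpha$, we \emph{switch}: from then on, a form is implied if its value at $z=\alpha$ lies in the span of the values of $\B$ over $\Fb$.

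We go through the relations, and then through the rows in $W$, in a fixed order. Each of them is added to $\B$ unless it is implied.

Before the switch, some maximal minor of $\B$ is non-zero at $\alpha$. By Cramer's rule, an implied form is then a combination of $\B$ whose coefficients have no pole at $\alpha$. Consequently, \emph{an implied form stays implied, and vanishes at $(\alpha,\vt v,\eta)$}. Define the growing subspace
\[
N=\{d\in\F_q^X:\ d\cdot x_X+\sigma\cdot y\text{ is implied for some }\sigma\in\F_q^k\}.
\]
By the definition of a witness, at all times
\begin{equation}\label{eq:inv}
\text{no $\sigma\cdot y$ with $0\ne\sigma\in\F_q^k$ is implied, and $N$ contains no unit vector.}
\end{equation}

Let $\rho$ be the number of added relations, and $f$ the number of added rows of $W$. Every addition raises the rank of $\B$ at $\alpha$, except for the one causing the switch. This rank is at most $n+k-1$, because $(\vt v,\eta)\ne0$. Hence $|\B|\le n+k$ at the end. After the relation steps, the rank at $\alpha$ is at least $(n-m-b)+(m-s)$: on the unknowns $x_i$ with $i\notin X$, the outside rows and the relations form a block triangular matrix, and Lemma~\ref{lem:outside} applies. Therefore
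\begin{equation}\label{eq:count}
\rho+f\le m+k,\qquad f\le k+b+s\le m/2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the possible steps.}
At the step for $i\in W\setminus X$, suppose that $x_i-g\cdot y$ is implied for some $g\in\F_q^k$. Then $(g-g_i)\cdot\eta=0$, so $g_i=g$ is determined and nothing is added. If there is no such $g$, the relation is added, and $g_i$ has at most $q^{k-j}$ possible values.

The step for a row $u\in W$ is of one of three kinds. It is \emph{free} if no $R_u(a)$ is implied. It is \emph{forced} if $R_u(a_u)$ is implied. It is \emph{exceptional} if some $R_u(a)$ is implied but $R_u(a_u)$ is not. There are $m-f$ forced steps. All relations are implied at this stage, and modulo the relations
\begin{equation}\label{eq:diff}
R_u(a)-R_u(a_u)\equiv d\cdot x_X+\sigma\cdot y,\qquad d=(a_u-a)_X,\quad\sigma=\sum_{i\in W\setminus X}(a_u-a)_i\,g_i .
\end{equation}

There are at most $s$ exceptional steps. Indeed, at such a step, with $R_u(a)$ implied, the right side of \eqref{eq:diff} vanishes at $(\vt v,\eta)$. If $d$ were already in $N$, with $d\cdot x_X+\sigma'\cdot y$ implied, we would get $(\sigma-\sigma')\cdot\eta=0$. Then $\sigma=\sigma'$, and $R_u(a_u)$ would be implied. So $d\notin N$ before the step, while $d\in N$ after it, and $\dim N$ increases.

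Next, fix the state before a row step, and some $a$ for which $R_u(a)$ is implied. By \eqref{eq:diff}, the step can be forced only if $(a_u-a)_X\in N$. For a fresh random $a_u$ this has probability at most $\gamma(s)$, by \eqref{eq:inv} and Lemma~\ref{lem:anti}(a) in $\F_q^X/N$. Given $(a_u)_X$, at most one value of $\sigma$ works, again by \eqref{eq:inv}. By Lemma~\ref{lem:anti}(c), the step is forced with probability at most
\[
\pi=(1+n^{-6})\,q^{-k+j/4}\,\gamma(s).
\]

\smallskip\noindent\emph{Step 4: counting.}
The \emph{advice} of a run consists of the set of its exceptional steps, the time of the switch (if any), and an index for $\alpha$, defined as follows. At the switch, $\B$ is independent over $\F_q(z)$ and dependent at $\alpha$. So $\alpha$ is a root of the first non-zero maximal minor of $\B$, which has degree at most $n$. The index is the position of $\alpha$ among these roots, in a fixed ordering of $\Fb$. There are at most $n^2\binom m{\le s}$ values of the advice.

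Fix one of them. Call a pair $(\Gamma,(a_u)_{u\in W})$ \emph{accepted} if $\Gamma$ is a witness with a run having this advice. Along such a run, the list $\B$ and the set of implied forms are determined by the advice and by the $g_i$ and $a_u$ already processed. So is the kind of the next step. Give an accepted pair the weight
\[
\Omega=q^{-(k-j)\rho}\,\pi^{-(m-f)} .
\]
Then
\begin{equation}\label{eq:kraft}
\sum_\Gamma\E\big[\Omega\,\ind_{\text{accepted}}\big]\le1 .
\end{equation}
This follows by summing over the steps from the last to the first, considering only histories which extend to an accepted pair. An implied relation has one possible value and factor $1$. An added relation has at most $q^{k-j}$ values, each with factor $q^{-(k-j)}$. A free or exceptional row has probability at most $1$ and factor $1$. A forced row has probability at most $\pi$ and factor $\pi^{-1}$.

On the other hand, \eqref{eq:count} gives, for every accepted pair,
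\[
\Omega^{-1}=q^{(k-j)(\rho+f-m)}\big(q^{k-j}\pi\big)^{m-f}\le2\,q^{k(k-j)}\big(q^{-3j/4}\gamma(s)\big)^{m/2}.
\]
By \eqref{eq:kraft}, the right side bounds the expected number of accepted $\Gamma$. We sum over the advice, over $X$ and over the first $j$ columns, and divide by \eqref{eq:many}. The probability of an eigenvector with parameters $(k,j,s)$ is then at most
\[
8n^2\binom m{\le s}^2\Lambda^j\big(q^{-3j/4}\gamma(s)\big)^{m/2}\le8n^2\gamma(s)^{m/4}q^{-jm/4}\le8n^2\theta^{m/4}\le8n^{-8},
\]
where we used \eqref{eq:entropy} and $s+j\ge1$. There are at most $n^3$ triples $(k,j,s)$ and $n$ windows. Hence, with probability $1-O(n^{-4})$, every eigenvector is rich or even on each window.

\smallskip\noindent\emph{Step 5: going around the circle.}
On this event, let $\vt v$ be even on $W$, with span $U$, and shift $W$ by one position. The space $U$ misses at most one entry of the new window, so $\vt v$ is not rich there, and is therefore even. Removing one member from an even family does not change its span, so the new span is again $U$. Continuing in this way, all windows have span $U$, and $U\ne0$. From $\alpha v_u=\sum_iA_{ui}v_i$ we get $\alpha U\subseteq U$. Thus $U$ is a vector space over $\F_q(\alpha)$, and $\alpha$ has degree at most $\dim U\le\kappa$.
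\qedb

\subsection*{Eigenvalues of large degree}

For a monic irreducible $f\in\F_q[z]$, choose a root $\alpha_f$ and put $Q_f=q^{\deg f}$. Let $K_f\subseteq\F_{Q_f}^n$ be the kernel of $\alpha_fI-A$, and let $K_f^0=\{\vt v\in K_f:\vt c^T\vt v=0\}$. The matrix $A$ is cyclic when all $\dim K_f\le1$, and the system is observable when all $K_f^0=0$. In the latter case $\F_q^n$ is isomorphic to the module $\F_q[z]/(\chi)$, where $\chi$ is the characteristic polynomial. A uniform $\vt x(0)$ generates it with probability $\prod_{f\mid\chi}(1-Q_f^{-1})$. Therefore
\begin{equation}\label{eq:euler}
\prob(\tilde n=n\mid A)=\prod_fZ_f,\qquad Z_f=(1-Q_f^{-1})\ind_{K_f^0=0}+Q_f^{-1}\ind_{K_f=0}.
\end{equation}

\begin{lemma}\label{lem:tail}
For every integer $d\ge0$, $\ \E\big[1-\prod_{\deg f>d}Z_f\big]=O(q^{-d-1}+1/n)$. The same bound holds for the probability that $K_f^0\ne0$ for some $f$ of degree larger than $d$.
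\end{lemma}

\pf{Proof}
The second claim follows from the first, since $K_f^0\ne0$ implies $Z_f=0$. Let $\mathcal E$ be the event of Theorem~\ref{thm:deloc}, and notice that $1-Z_f\le\ind_{K_f^0\ne0}+Q_f^{-1}\ind_{K_f\ne0}$.

First let $\deg f\le\kappa$, and write $Q=Q_f$. No vector in $\F_Q^n$ is rich on a window. So, on $\mathcal E$, every non-zero vector of $K_f$ is even on every window, with span $\F_Q$. By Lemma~\ref{lem:anti}(d), a given vector of this kind lies in $K_f$ with probability at most $Q^{-n}(1+n^{-6})^n\le2Q^{-n}$. A non-zero space contains at least $Q-1$ non-zero vectors, so
\[
\prob(\mathcal E,\ K_f\ne0)\le\frac2{Q-1},\qquad\prob(\mathcal E,\ K_f^0\ne0)\le\frac2{Q(Q-1)}.
\]
There are at most $q^i$ polynomials of degree $i$. Hence the degrees in $(d,\kappa]$ contribute $O(q^{-d-1})$.

Now consider $\deg f>\kappa$. At most $n$ polynomials have $K_f\ne0$, so the terms $Q_f^{-1}\ind_{K_f\ne0}$ add up to at most $n^{-3}$. Suppose that $\mathcal E$ holds and $K_f^0\ne0$, and write $\alpha=\alpha_f$. The non-zero vectors of $K_f^0$ are rich on every window. The vector $\vt c^T$ and the rows of $\alpha I-A$ span a space of dimension less than $n$. Choose among them a basis containing $\vt c^T$. The corresponding vectors with $z$ in place of $\alpha$ are independent over $\F_q(z)$. Complete them to a basis of $\F_q(z)^n$ using rows of $zI-A$. Exactly one row $u$ is left out, and:
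\begin{itemize}
\item the determinant $D_u(z)$ of $zI-A$, with row $u$ replaced by $\vt c^T$, is a non-zero polynomial vanishing at $\alpha$;
\item row $u$ of $\alpha I-A$ vanishes on the common kernel $E_u(\alpha)$ of $\vt c^T$ and of the other rows.
\end{itemize}
Both $D_u$ and $E_u(\cdot)$ are independent of row $u$. Condition on the other rows, and fix a window containing $u$. For each root $\alpha$ of $D_u$, select a vector of $E_u(\alpha)$ which is rich on this window, if there is one. By Lemma~\ref{lem:anti}(b), row $u$ vanishes on it with probability at most $n^{-3}$. Summing over $u$ and over the roots gives at most $1/n$.
\qedb

\subsection*{Eigenvalues of bounded degree}

We follow the moment method of \cite{Wood}.

\begin{lemma}\label{lem:moments}
Fix $q$ and a finite set of monic irreducible polynomials $f$. For each of them fix $j_f\ge0$ and $\epsilon_f\in\{0,1\}$. Let $T_f$ be the number of ordered linearly independent $j_f$-tuples in $K_f$ if $\epsilon_f=0$, and in $K_f^0$ if $\epsilon_f=1$. Then $\E\prod_fT_f\to\prod_fQ_f^{-\epsilon_fj_f}$ as $n\to\infty$.
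\end{lemma}

\pf{Proof}
Let $M=\bigoplus_f\F_{Q_f}^{\,j_f}$, with $z$ acting as $\alpha_f$ on the summand of $f$. A choice of tuples in the $K_f$ is a vector $\vt v\in M^n$ such that
\begin{equation}\label{eq:module}
\textstyle\sum_iA_{ui}v_i=zv_u\qquad\text{for all }u.
\end{equation}
The $\F_q$-span of the entries of a solution is invariant under $z$, and so it is a direct sum of $\F_{Q_f}$-subspaces. Thus the tuples are all independent exactly when the entries span $M$ over $\F_q$. The conditions involving $\vt c$ select a fraction $\prod_fQ_f^{-\epsilon_fj_f}$ of $M^n$.

Take $n$ so large that $\dim M\le\kappa$, and cut the circle into intervals, called cells, with lengths in $[m,2m)$. Call $\vt v$ \emph{typical} if it is even with span $M$ on every cell. The fraction of vectors which are not typical is at most $n|M|\Lambda q^{-m}=o(1)$. By Lemma~\ref{lem:anti}(d), a typical vector satisfies \eqref{eq:module} with probability $(1+o(1))|M|^{-n}$. So typical vectors give the claimed limit, and it remains to show that the other spanning vectors contribute $o(1)$.

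On each cell apply Lemma~\ref{lem:profile} with $U_0=M$, breaking ties by a fixed rule. We get a subspace $U$, a number $s\le t\dim M$ of missed entries, and a type $(k,j)$. Let $s'\ge s$ be the number of entries outside $U$ in the cell and its two neighbors. Call the cell \emph{defective} if $s'+j\ge1$. Two adjacent cells which are not defective have the same $U$. Hence a spanning vector without defective cells is typical.

A row in the cell has random entries on all three cells. Consider its equation first modulo $U$, using the $s'$ entries outside $U$, and then in $U$, using the entries of the cell which lie in $U$. By Lemma~\ref{lem:anti}(a),(c), it holds with probability at most $(1+n^{-6})\gamma(s')q^{-k+j/4}$. The factors $1+n^{-6}$ multiply to at most $2$ over all rows, and we omit them.

If the cell has length $h$, the number of its possible contents with given $U,s,j$ is at most
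\[
\binom{2m}s|M|^s\,(|M|\Lambda)^j\,q^{(k-j)h}.
\]
Here we chose the missed entries, then $j$ independent light functionals with their values, and then the remaining coordinates. Multiplying by the bound for the $h$ rows, we get at most
\begin{equation}\label{eq:cell}
\binom{2m}s|M|^s\,\gamma(s')^m\,\big(|M|q^{-5m/8}\big)^j .
\end{equation}
For a cell which is not defective this equals $1$. For a defective cell, replace $\gamma(s')$ by $\theta$ if $s=j=0$, and by $\gamma(s)$ otherwise. The bound then depends on that cell alone. Since $q$ is fixed, we have $\beta m\to\infty$ and $s\le t\dim M=o(m)$. So $|M|^s\le\gamma(s)^{-m/4}$ for large $n$. By \eqref{eq:entropy}, the quantity \eqref{eq:cell} is then at most $\theta^{m/2}\le n^{-10}$, and its sum over $s$ and $j$ is at most $n^{-8}$.

Let $\nu$ be the number of subspaces of $M$. If there are $D\ge1$ defective cells, their positions can be chosen in at most $n^D$ ways, and the subspaces of all cells in at most $\nu^{2D}$ ways. The total contribution is at most $2\sum_{D\ge1}(\nu^2n^{-7})^D=o(1)$.
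\qedb

\pf{Proof of Theorem~\ref{thm:main}}
Inequality \eqref{eq:allq} follows from \eqref{eq:euler} and Lemma~\ref{lem:tail} with $d=0$.

Now fix $q$. For a space of dimension $e$ over $\F_Q$, let $S_j=\qb ej$ be the number of its $j$-dimensional subspaces. For $e\ge1$, the Gaussian Pascal rule gives
\[
\sum_{j\le J}(-1)^jQ^{\binom j2}\qb ej=(-1)^JQ^{\binom{J+1}2}\qb{e-1}J .
\]
This implies the first of the two inequalities below. The second follows by applying the first to the quotient by each line, and summing over the lines:
\begin{align*}
\Big|\ind_{e=0}-\sum_{j\le J}(-1)^jQ^{\binom j2}S_j\Big|&\le Q^{\binom{J+1}2}S_{J+1},\\
\Big|\ind_{e=1}-\sum_{j\le J}(-1)^jQ^{\binom j2}\qb{j+1}1S_{j+1}\Big|&\le Q^{\binom{J+1}2}\qb{J+2}1S_{J+2}.
\end{align*}
For each $f$ in a fixed finite set, choose one of the events $K_f^0=0$, $K_f=0$, $\dim K_f=1$. Replace its indicator by the corresponding sum, and let $R_f$ be the error bound on the right. The product of the indicators changes by at most $\prod_f(1+R_f)-1$. By Lemma~\ref{lem:moments}, $\E S_j\to Q^{-\epsilon j}/|\mathrm{GL}_j(\F_Q)|\le4Q^{-j^2}$, and expectations of products over distinct $f$ factor in the limit. Hence the expected error vanishes when $n\to\infty$ and then $J\to\infty$.

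The chosen events are therefore asymptotically independent. Their probabilities follow from Euler's identity
\[
\sum_{j\ge0}\frac{(-x)^jQ^{\binom j2}}{|\mathrm{GL}_j(\F_Q)|}=\prod_{i\ge1}(1-xQ^{-i})
\]
and from $|\mathrm{GL}_{j+1}(\F_Q)|=Q^j(Q^{j+1}-1)|\mathrm{GL}_j(\F_Q)|$. With $Q=Q_f$ and $P_Q=\prod_{i\ge2}(1-Q^{-i})$, we get
\[
\prob(K_f^0=0)\to P_Q,\qquad\prob(K_f=0)\to(1-Q^{-1})P_Q,\qquad\prob(\dim K_f=1)\to\frac{P_Q}{Q-1}.
\]
The factors contributed by $f$ to cyclicity, to observability and to \eqref{eq:euler} are thus, respectively,
\[
(1-Q^{-6})\prod_{i\ge4}(1-Q^{-i}),\qquad P_Q,\qquad(1-Q^{-2})P_Q .
\]
Notice that $\dim K_f\ge2$ implies $K_f^0\ne0$. So Lemma~\ref{lem:tail} shows, in all three cases, that ignoring the polynomials of degree larger than $d$ changes the probability by $O(q^{-d-1}+1/n)$. Let $n\to\infty$ and then $d\to\infty$. The Euler product $\prod_f(1-Q_f^{-i})=1-q^{1-i}$, valid for $i\ge2$, gives the three limits. All estimates used are uniform under Assumption~\ref{ass}.
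\qedb

\subsection*{The stopping rule}

\pf{Proof of Prop.~\ref{prop:stop}}
The test succeeds at $i=\tilde n$, so $\hat n\le\tilde n$. Let $\mu$ be the monic polynomial of least degree $\nu$ with $\vt c^T\mu(A)=0$. The samples $y(0),\dots,y(\nu-1)$ are independent and uniform. Hence $\sum_ky(k)z^{-k-1}=P/\mu$, where $P$ is uniform among polynomials of degree less than $\nu$.

A monic $p$ of degree $i$ passes the test exactly when the remainder of $pP$ modulo $\mu$ is zero or has degree less than $\nu-i-\tau_i$. If $i<\tilde n$, this remainder is not zero. For fixed $p$, it is uniform among the multiples of $\gcd(p,\mu)$ of degree less than $\nu$. So it is non-zero and of degree less than $\nu-i-\tau_i$ with probability at most $q^{-i-\tau_i}$. There are $q^i$ choices of $p$.
\qedb

\pf{Proof of Corollary~\ref{cor:algo}}
Part (a) follows from Prop.~\ref{prop:stop}, since $\sum_iq^{-\tau_i}\le\varepsilon$.

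For (b), success requires observability. Given an observable $A$, the samples $y(0),\dots,y(n-1)$ are independent and uniform. The determinant of $H_j$ is an affine function of $y(2j-2)$, with leading coefficient $\det H_{j-1}$. So $H_1,\dots,H_h$ are all invertible, which means $\hat n\ge h$, with probability exactly $(1-1/q)^h$. This gives the upper bound. For the lower bound, use \eqref{eq:allq}, and subtract the probability that $h\le\hat n<\tilde n$, which is at most $(n-h)/q$ by Prop.~\ref{prop:stop}.
\qedb

\end{document}
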